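# ANCHOR THE TRACE: OPTIMAL POST-SAMPLING TRAJECTORY CORRECTION FOR FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much $b$ additional model evaluations can improve a finished $a$-step Euler run of a flow-matching ODE. For velocity fields with $r\ge2$ bounded derivatives and steps of size $O(1/a)$, the minimax endpoint error has order $(a+b)^{-1}(b+1)^{1-r}$ for deterministic algorithms and $(a+b)^{-1}(b+1)^{1/2-r}$ for randomized ones. The constants do not depend on the dimension. Both rates are attained by Anchor-FM, which interpolates the field on low-dimensional subspaces and shifts the interpolant to match each stored velocity. The same method approximates any selective Euler–Heun rerun. For that target it improves the guarantee of FixUp-FM by a factor of order $(b+1)^{r-1}$, or $(b+1)^{r-1/2}$ with randomization, and needs no bounded-propagation assumption. These factors are also optimal for budgets up to a constant fraction of $a$.

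## 1 INTRODUCTION

An Euler sampler for a flow-matching model spends $a$ neural function evaluations (NFEs) and leaves a trace of states and velocities. Anonymous (2027) asks how to use this trace when $b$ more NFEs become available. Their method, FixUp-FM, upgrades a set $S$ of $K$ steps to Heun with about $K$ evaluations. Their main guarantee assumes a $C^2$ field and uniformly bounded propagation matrices. It places the output within $O(Q_S)$ of the selective Euler–Heun rerun with exact velocities, where $Q_S=\sum_{k\in S}h_k^2$ and $h_k$ are the step sizes.

The uncorrected Euler trajectory is also within $O(Q_S)$ of that rerun, so this guarantee leaves the value of the new evaluations open. Against the exact ODE solution, FixUp-FM can remain first order even when every step is upgraded (Proposition 2). A restart with an optimal solver has error of order $b^{-r}$ on $C^r$ fields, but it discards the trace.

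We show that the accuracy of the trace and the gain from the new budget multiply. The desired trajectory stays close to the Euler trajectory, where the velocities are known, so only a small velocity difference has to be learned. Our method, **Anchor-FM**, learns this difference to high order on blocks of length about $1/b$. The difficulty is that a local polynomial model of the field needs a number of evaluations that grows with the dimension. We prove that a subspace of dimension depending only on $r$ suffices, even for irregular grids and arbitrary $S$.

We make three contributions. **(1) Budget-dependent accuracy.** On every grid and for every $S$, we replace the bound $O(Q_S)$ by $O(Q_S(b+1)^{1-r})$, and by $O(Q_S(b+1)^{1/2-r})$ with randomization. Only smoothness is assumed, and the exact solution is covered as a special target. **(2) Matching lower bounds.** No adaptive algorithm improves these rates. This determines the minimax error of post-sampling correction for all $a$ and $b$ on grids with steps $O(1/a)$. **(3) A gain at the cost of FixUp-FM.** For $C^2$ fields, a simple variant with $K-1$ evaluations agrees with the rerun to second order uniformly in $K$. FixUp-FM provably loses a factor of order $K$.

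## 2 Related work

**Post-sampling correction.** The problem, the rerun benchmark and the defect estimates in Section 3.1 are due to Anonymous (2027), the closest earlier work. Selvam et al. (2024) refine a coarse sample by Parareal iterations to reduce latency. Yin (2026) reconstructs sampling errors by transporting local defects with the model's Jacobian. Xun & Price (2026) prove query lower bounds for sampling a distribution. We study the error of one trajectory after its Euler trace has been paid for.

**Defect correction and surrogate models.** Integrating an equation for the error of a numerical solution is classical (Zadunaisky, 1976; Skeel, 1986), as is using a cheaper method for that equation (Lang & Verwer, 2007). Section 3.1 is a coarse-grid instance of this idea. Shifting a surrogate to match a full-model velocity appears in the multirate schemes of Roberts et al. (2022), which take the surrogate as given and evaluate the full model at every macro-step. Our nested subspaces are a nonlinear analogue of those in Rosenbrock–Krylov methods, whose dimension depends only on the order (Tranquilli & Sandu, 2014). The new estimate here is relative: the surrogate error is proportional to the scale of the displacement from the trace.

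**Complexity of initial value problems.** Without a trace, the optimal error from $n$ evaluations has order $n^{-r}$ deterministically (Kacewicz, 1987) and $n^{-r-1/2}$ with randomization (Kacewicz, 2006; Heinrich & Milla, 2008). Daun (2011) treats derivative-free algorithms, and Heinrich (2013) treats Banach spaces. We take from this literature the device of sampling one residual per block. Our lower bound adapts the random-sign argument of Bakhvalov (1959) to perturbations that vanish on the whole trace. Compared with an optimal restart, our error is smaller by a factor of order $(a+b)/(b+1)$.

## 3 Method: Anchor-FM

Fix an integer $r\ge2$ and $M>0$. Let $\mathcal F_r$ consist of the $C^r$ fields $f:\mathbb R^d\times[0,1]\to\mathbb R^d$ with $\|D^jf\|\le M$ for $0\le j\le r$. Constants $c,C>0$ depend only on $r$ and $M$.

Take a grid $0=t_0<\dots<t_a=1$ with $a\ge2$, steps $h_k=t_{k+1}-t_k$ and largest step $h_{\max}$. The trace consists of

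$$\bar x_{k+1}=\bar x_k+h_k\bar v_k,\qquad \bar v_k=f(\bar z_k),\qquad \bar z_k=(\bar x_k,t_k). \tag{1}$$

An algorithm with budget $b$ knows $r$, $M$ and the trace. It may evaluate $f$ at no more than $b$ adaptively chosen points. Other computation is not counted.

A *plan* is a nonempty set $S\subseteq\{0,\dots,a-1\}$ together with a choice of Heun or the exact flow on each interval in $S$. The remaining intervals use Euler. Running the plan with $f$ from $\bar x_0$ gives the *target* $x_k^\dagger$. Two plans are of particular interest:

- Heun on $S$ gives the selective rerun $x_k^{\mathrm{ideal}(S)}$.
- The exact flow on all intervals gives the ODE solution $x^\star(t_k)$.

The *stages* $Z_k(\theta)$ of step $k$ are the state–time points where it evaluates the field. The index $\theta$ ranges over $\{0\}$ for Euler, $\{0,1\}$ for Heun and $[0,1]$ for the flow. Let $\beta_k$ be the uniform probability measure on this index set.

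We distribute the budget according to the weights

$$\mu_k:=h_k+\mathbf 1_S(k)\frac{h_k^2}{Q_S},\qquad Q_S:=\sum_{k\in S}h_k^2. \tag{2}$$

They satisfy $\sum_k\mu_k=2$, and $Q_S\le h_{\max}$.

### 3.1 Velocity-offset refresh

We begin with a variant that uses only two derivatives. The trace supplies the defect estimates

$$\widetilde d_k=\frac{h_k}{2}(\bar v_{k+1}-\bar v_k)\quad(k\le a-2),\qquad \widetilde d_{a-1}=\frac{h_{a-1}^2}{2h_{a-2}}(\bar v_{a-1}-\bar v_{a-2}).$$

We insert these at no cost and **spend every new evaluation on the velocity offset** between the corrected and stored trajectories. For $k\le a-1$, put $\nu_k=\lfloor\frac{b+1}{2}\sum_{i<k}\mu_i\rfloor$, and let $p(k)$ be the first index $p$ with $\nu_p=\nu_k$. From $x_0=\bar x_0$, compute

$$x_{k+1}=x_k+h_k\big[\bar v_k+f(x_{p(k)},t_{p(k)})-\bar v_{p(k)}\big]+\mathbf 1_S(k)\widetilde d_k. \tag{3}$$

Since $\nu_k\in\{0,\dots,b\}$ and the offset at $p=0$ is zero, this costs at most $b$ NFEs.

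**Theorem 1 (Accuracy of offset refresh).** For every $f\in\mathcal F_2$, grid, plan and $b\ge0$,

$$\max_k\|x_k-x_k^\dagger\|\le CQ_S\Big(\frac1{b+1}+h_{\max}\Big). \tag{4}$$

With $|S|=K$ and $b=K-1$, the right side is at most $2Ch_{\max}^2$ for every $K\le a$ (Appendix B).

### 3.2 Trace-anchored surrogates

Higher order requires a local model of $f$. Set $\Gamma=M(M+1)e^M$ and $\rho=\Gamma+M$. The model is built from a center $x_\circ$, a time window $I\subseteq[0,1]$ of length $H>0$, and a vector $\delta$ with $\|\delta\|\le\Gamma H$.

Start with $V_0=\operatorname{span}\{\delta\}$. For $j=0,\dots,r-1$:

1. Let $U_j=\{x_\circ+v: v\in V_j,\ \|v\|\le\rho H\}$.
2. Interpolate $f$ on $U_j\times I$ by an $\mathbb R^d$-valued polynomial $g_j$ of total degree at most $j$, using the nodes of Appendix C.1.
3. Let $V_{j+1}$ be the span of $V_j$ and the velocities just evaluated.

The *surrogate* is $g(x,t)=g_{r-1}(\Pi x,t)$, where $\Pi$ is the nearest-point map onto $U_{r-1}$. Define $n_0=1$ and $n_{j+1}=n_j+\binom{n_j+1+j}{j}$. Then $\dim V_j\le n_j$, and the construction costs at most $N_r:=n_r-1$ NFEs. For example, $N_2=5$ and $N_3=41$.

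On grid interval $k$, the *anchored field* is

$$\widehat f_k(x,t):=\bar v_k+g(x,t)-g(\bar z_k). \tag{5}$$

**Theorem 2 (Dimension-free surrogate accuracy).** Let $f\in\mathcal F_r$. The surrogate is $C$-Lipschitz in the state. Run consecutive Euler, Heun or flow steps inside $I$ with the field $f$, starting from $x_\circ+\delta$. Their stages satisfy

$$\|(f-g)(Z_k(\theta))\|\le CH^r. \tag{6}$$

Suppose in addition that the steps are those of the plan on intervals $p\le k<q$, and that $x_\circ=\bar x_p$, $\|\delta\|\le\Gamma Q_S$ and $\sum_{k=p}^{q-1}\mu_k\le H$. Then

$$h_k\|(f-\widehat f_k)(Z_k(\theta))\|\le C\mu_kQ_SH^{r-1}. \tag{7}$$

After summing over a block, anchoring replaces the error $H^{r+1}$ by $Q_SH^r$ (Appendix C).

### 3.3 Complete algorithm

Given $H=1/m$, call interval $k$ *heavy* if $\mu_k>H$ and *light* otherwise. Divide $[0,1]$ into blocks of three kinds:

- Consecutive light intervals are grouped greedily, from left to right, into *light blocks* of weight at most $H$.
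- Each heavy Euler or Heun interval is one block.
- Each heavy flow interval is cut into $\lceil\mu_k/H\rceil$ equal *pieces*.

In a light block $B$, set $\pi_k=\mu_k/\sum_{i\in B}\mu_i$. A piece is a single flow step. For it we set $\pi_k=1$ and let $h_k$ denote the length of the piece.

**Algorithm 1: Anchor-FM**

**Require:** field $f$, trace, plan, budget $b$.

1. Set $m=\lfloor b/(8N_r+8)\rfloor$. If $m=0$, return the Euler states. Otherwise form the blocks with $H=1/m$ and set $x=\bar x_0$.
2. Process the blocks in time order. On a heavy Euler or Heun interval, take the step with $f$. On any other block, do the following.
   - (a) Let $I$ be the block itself if it is a piece. Otherwise let $I\subseteq[0,1]$ be a window of length $H$ containing it.
   - (b) If the block is light, starts at $t_p$, and $Q_S\le H$, project $x$ onto the ball of radius $\Gamma Q_S$ about $\bar x_p$. Build $g$ with $x_\circ=\bar x_p$ and $\delta=x-\bar x_p$, and set $u_k=\widehat f_k$. In the remaining cases, build $g$ with $x_\circ=x$ and $\delta=0$, and set $u_k=g$.
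   - (c) Advance $x$ through the block, using the field $u_k$ on step $k$. Denote the resulting stages by $\widehat Z_k(\theta)$.
   - (d) *Randomized version only.* Draw $k$ with probability $\pi_k$ and then $\theta\sim\beta_k$. Add $\xi=(h_k/\pi_k)(f-u_k)(\widehat Z_k(\theta))$ to $x$.
3. Return the states $x_k$ reached at the grid times.

Step 2(c) uses no NFEs. For flow steps it solves an ODE whose right side is already known.

## 4 Numerical Analysis

### 4.1 End-to-end accuracy

**Theorem 3 (End-to-end accuracy at every budget).** For every $f\in\mathcal F_r$, grid, plan and $b\ge0$, Anchor-FM uses at most $b$ new NFEs. The deterministic version satisfies

$$\max_k\|x_k-x_k^\dagger\|\le C\,\frac{\min\{Q_S,(b+1)^{-1}\}}{(b+1)^{r-1}}. \tag{8}$$

The randomized version satisfies

$$\max_k\big(\mathbb E\|x_k-x_k^\dagger\|^2\big)^{1/2}\le C\,\frac{\min\{Q_S,(b+1)^{-1}\}}{(b+1)^{r-1/2}}. \tag{9}$$

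The theorem places no condition on step ratios or on the size of $S$ relative to $b$ (Appendix D).

### 4.2 Matching lower bounds

For randomized algorithms, error means root-mean-square error.

**Theorem 4 (Limits of post-sampling correction).** Let $s=r-1$ for deterministic algorithms and $s=r-\frac12$ for randomized ones. In every dimension, the worst-case endpoint error over $\mathcal F_r$ of any algorithm with budget $b$ obeys the following bounds.

(a) On every grid and for every $b\ge0$, the error against $x^\star(1)$ is at least $c(a+b)^{-1}(b+1)^{-s}$.

(b) On the uniform grid $h=1/a$, let $S=\{0,\dots,K-1\}$ with $1\le K\le a$, and suppose $b+1\le a/64$. The error against $x_a^{\mathrm{ideal}(S)}$ is at least $cKh^2(b+1)^{-s}$.

In (b), the hard fields make $S$ a top-$K$ set for the scores $\|\widetilde d_k\|$ used by FixUp-FM (Appendix E). Some restriction on $b$ is needed there, because $a+K$ evaluations compute the rerun exactly. Part (b) also shows that second-order agreement is best possible when $K$ and $b$ are both fixed.

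**Corollary 1 (Minimax rates).** Suppose $h_{\max}\le\Lambda/a$. For all $b\ge0$, the minimax errors for approximating $x^\star(1)$ over $\mathcal F_r$ satisfy

$$e^{\mathrm{det}}(a,b)\asymp\frac1{(a+b)(b+1)^{r-1}},\qquad e^{\mathrm{ran}}(a,b)\asymp\frac1{(a+b)(b+1)^{r-1/2}}, \tag{10}$$

with constants depending only on $r$, $M$ and $\Lambda$.

This follows from Theorems 3 and 4, since $\min\{Q_S,(b+1)^{-1}\}\le2\Lambda/(a+b)$. In particular, **turning a finished Euler run into a second-order approximation costs $\Theta(a^{1/(r-1)})$ deterministic or $\Theta(a^{2/(2r-1)})$ randomized evaluations**. For $C^2$ fields these costs are $\Theta(a)$ and $\Theta(a^{2/3})$.

### 4.3 Anytime continuation

**Proposition 1 (Budgets revealed over time).** If the budget arrives in successive requests, a single procedure attains (8), or (9) with randomization, at every cumulative budget $b$. Its output does not depend on how the requests are grouped (Appendix D.4).

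## 5 Comparison with FixUp-FM

FixUp-FM uses the velocity $v_k=\bar v_k+B_k^\star(x_k-\bar x_k)$. Here $B_k^\star$ is the least-norm matrix mapping the deviation of $\bar x_k$ from the time chord through its neighbors to the corresponding deviation of $\bar v_k$. It is set to zero when the state deviation is zero or unavailable. The method takes Euler steps with $v_k$ outside $S$, and on $S$ it sets

$$x_{k+1}=x_k+\tfrac{h_k}2\big[v_k+f(x_k+h_kv_k,t_{k+1})\big].$$

The next example shows that a sharper analysis of this method cannot give our rates.

**Proposition 2 (Separation).** Let $d=1$, $\bar x_0=0$, and take the uniform grid with $h=1/a\le1/4$. Consider

$$f(x,t)=t+\sin\big(x-\tfrac12t(t-h)\big),$$

whose derivatives of each order are bounded uniformly in $h$. Then every $B_k^\star$ is zero. For every $S$, the FixUp-FM endpoint is at distance at least $h/32$ from $x^\star(1)$. For the top-$K$ set $S=\{0,\dots,K-1\}$, it is at distance at least $Kh^2/32$ from $x_a^{\mathrm{ideal}(S)}$ (Appendix F).

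Table 1: Worst-case error orders over $\mathcal F_r$ on a uniform grid, with $b=K-1$ and $2\le K\le a$. Our methods use the plan of the target in each column. The FixUp-FM upper bounds assume bounded propagation.

| Method | Rerun with $K$ Heun steps | Exact solution |
|---|---|---|
| No correction | $Kh^2$ | $h$ |
| FixUp-FM | $Kh^2$ | $h$ |
| Offset refresh | $h^2$ | $K^{-1}h$ |
| Anchor-FM | $K^{2-r}h^2$ | $K^{1-r}h$ |
| Randomized Anchor-FM | $K^{3/2-r}h^2$ | $K^{1/2-r}h$ |

These results concern numerical error in exact arithmetic, and we report no image experiments. The constant $N_r$ grows rapidly with $r$, so offset refresh is the variant suited to budgets of a few evaluations.

## A Assumptions and notation

Vector norms are Euclidean, and derivatives carry the induced multilinear norms. Global bounds on $f$ are a convenience. Suppose $f$ is only $C^r$ near a known compact set containing the stages of the trace and the target. Multiplying it by a smooth cutoff changes neither trajectory and gives a field in $\mathcal F_r$ for some $M$.

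Write the stages of a step on $[t,t+h]$ as $Z(\theta)=(X(\theta),t+\theta h)$. With initial state $x$ and field $u$, all three step rules have the form

$$X(\theta)=x+h\int u(Z)\,d\alpha_\theta,\qquad x^+=x+h\int u(Z)\,d\beta. \tag{A.1}$$

For Euler and Heun, $\alpha_\theta$ is a point mass of size $\theta$ at $0$. For the flow, it is Lebesgue measure on $[0,\theta]$.

**Lemma A.1 (Stability).** Two runs take the same consecutive steps, of total length $\ell$, from $x$ and $\widehat x$. The first uses $f$ and has stages $Z_k$. On step $k$, the second uses a continuous field $u_k$ that is $L$-Lipschitz in the state. Put $\eta_k=\sup_\theta\|(f-u_k)(Z_k(\theta))\|$. Then corresponding nodes and stages differ by at most

$$e^{L\ell}\Big(\|x-\widehat x\|+\sum_kh_k\eta_k\Big).$$

*Proof.* Consider one step with initial gap $E$. For Euler and for the Heun predictor, the new gap is at most $(1+Lh)E+h\eta$. For the Heun endpoint, it is at most $(1+Lh+L^2h^2/2)E+(1+Lh/2)h\eta$. Both are bounded by $e^{Lh}(E+h\eta)$. Gronwall's inequality gives the same bound throughout a flow step. Iterate over the steps. ∎

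**Lemma A.2 (Displacement).** Run the plan with $f$ from $\bar x_p+\delta_p$ at time $t_p$, and write its nodes as $\bar x_k+\delta_k$. For $k\ge p$,

$$\|Z_k(\theta)-\bar z_k\|\le\|\delta_k\|+(M+1)\mathbf 1_S(k)h_k, \tag{A.2}$$

$$\|\delta_{k+1}-\delta_k\|\le Mh_k\|\delta_k\|+M(M+1)\mathbf 1_S(k)h_k^2, \tag{A.3}$$

$$\|\delta_k\|\le e^M\|\delta_p\|+\Gamma Q_S. \tag{A.4}$$

In particular, $\|x_k^\dagger-\bar x_k\|\le\Gamma Q_S$.

*Proof.* Bound (A.2) follows from (A.1) and $\|f\|\le M$. Subtracting (1) from (A.1) gives

$$\delta_{k+1}-\delta_k=h_k\int[f(Z_k)-f(\bar z_k)]\,d\beta_k. \tag{A.5}$$

This implies (A.3), and iteration gives (A.4). ∎

## B Proof of Theorem 1

Put $\delta_k=x_k^\dagger-\bar x_k$ and $\Delta_k=f(x_k^\dagger,t_k)-\bar v_k$. Let $J=D_xf$. The function $\mathcal M=Jf+\partial_tf$ is $C$-Lipschitz.

Taylor expansion gives $(\bar v_{k+1}-\bar v_k)/h_k=\mathcal M(\bar z_k)+O(h_k)$. Since $\|\bar z_{k+1}-\bar z_k\|\le Ch_k$, every interval, including the last, satisfies

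$$\widetilde d_k=\tfrac12h_k^2\mathcal M(\bar z_k)+O(h_k^2h_{\max}).$$

A Heun or flow step from $x_k^\dagger$ exceeds the Euler step by $\frac12h_k^2\mathcal M(x_k^\dagger,t_k)+O(h_k^3)$. Also $\|\delta_k\|\le\Gamma Q_S\le\Gamma h_{\max}$. Therefore

$$x_{k+1}^\dagger=x_k^\dagger+h_k(\bar v_k+\Delta_k)+\mathbf 1_S(k)\big[\widetilde d_k+O(h_k^2h_{\max})\big]. \tag{B.1}$$

Write $\Delta_k=G_k\delta_k$ with $G_k=\int_0^1J(\bar x_k+\tau\delta_k,t_k)\,d\tau$. Both trajectories move by at most $Mh_k$ in step $k$. Hence $\|G_{k+1}-G_k\|\le Ch_k$, while $\|G_k\|\le M$. By (A.3),

$$\|\Delta_{k+1}-\Delta_k\|\le C\big(h_kQ_S+\mathbf 1_S(k)h_k^2\big)=CQ_S\mu_k.$$

The definition of $p(k)$ gives $\sum_{i=p(k)}^{k-1}\mu_i<2/(b+1)$. Thus $\|\Delta_k-\Delta_{p(k)}\|\le CQ_S/(b+1)$.

Let $E_k=\max_{i\le k}\|x_i-x_i^\dagger\|$. The offset in (3) differs from $\Delta_{p(k)}$ by at most $ME_k$. Subtracting (B.1) from (3) yields

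$$E_{k+1}\le(1+Mh_k)E_k+\frac{Ch_kQ_S}{b+1}+C\mathbf 1_S(k)h_k^2h_{\max}.$$

Iteration from $E_0=0$ proves (4). ∎

## C Proof of Theorem 2

Translate the state so that $x_\circ=0$. Let $P_j$ be the orthogonal projection onto $V_j$, and let $P_j^\perp$ be the complementary projection.

### C.1 Interpolation

For each pair $(n,j)$, fix $\binom{n+1+j}{j}$ points in the product of the unit ball of $\mathbb R^n$ with $[0,1]$, chosen so that interpolation of total degree at most $j$ is uniquely solvable. With $n=\dim V_j$, map these points to $U_j\times I$ by an orthonormal basis and scaling. Call the images $\zeta_i$.

The number of possible pairs $(n,j)$ is bounded in terms of $r$. The Lagrange polynomials $L_i$ therefore satisfy $\sum_i|L_i|\le C$ and $\sum_i\|DL_i\|\le C/H$ on $U_j\times I$. Here $D$ differentiates along $V_j\times\mathbb R$.

Let $T$ be the degree-$j$ Taylor polynomial of the restriction of $f$, taken at a point of $U_j\times I$. Since $j+1\le r$, we have $\|f-T\|\le CH^{j+1}$ and $\|D(f-T)\|\le CH^j$ there. The identity $g_j=T+\sum_iL_i\,(f-T)(\zeta_i)$ gives

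$$\|f-g_j\|\le CH^{j+1},\qquad\|D(f-g_j)\|\le CH^j\qquad\text{on }U_j\times I. \tag{C.1}$$

The set $U_{r-1}$ is convex and $\Pi$ is $1$-Lipschitz, so $g$ is $C$-Lipschitz in the state.

### C.2 Residual estimates

For $\|x\|\le\rho H$ and $t\in I$, define $R_j(x,t)=f(x,t)-g_j(P_jx,t)$. On this domain $R_{r-1}=f-g$. The polynomial $g_j=\sum_iL_if(\zeta_i)$ takes values in $V_{j+1}$, so

$$P_{j+1}^\perp f=P_{j+1}^\perp R_j. \tag{C.2}$$

For $z=(x,t)$ and $z'=(x',t')$ in this domain, we claim

$$\|R_j(z)\|\le M\|P_j^\perp x\|+CH^{j+1}, \tag{C.3}$$

$$\|R_j(z)-R_j(z')\|\le M\|P_j^\perp(x-x')\|+\big(M\|P_j^\perp x'\|+CH^j\big)\|z-z'\|. \tag{C.4}$$

The first bound follows by inserting $f(P_jx,t)$ and using (C.1).

For the second, define $F(v,\tau)=f(v+P_j^\perp x',\tau)-g_j(v,\tau)$ on the convex set $U_j\times I$. By (C.1) and $\|D^2f\|\le M$, we have $\|DF\|\le M\|P_j^\perp x'\|+CH^j$. Moreover,

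$$R_j(z')=F(P_jx',t'),\qquad\|R_j(z)-F(P_jx,t)\|\le M\|P_j^\perp(x-x')\|.$$

The mean value inequality now gives (C.4).

### C.3 Absolute accuracy

Consider any run with $f$ inside $I$ that starts from $0$ or $\delta$. By (A.1), each stage state equals the initial state plus an integral of stage velocities against a nonnegative measure of mass at most $H$. It therefore has norm at most $\rho H$. We show that all stages satisfy

$$\|P_j^\perp X_k(\theta)\|\le CH^{j+1},\qquad\|R_j(Z_k(\theta))\|\le CH^{j+1}\qquad(0\le j\le r-1). \tag{C.5}$$

The first bound holds for $j=0$. At each $j$, it implies the second by (C.3). Now apply $P_{j+1}^\perp$ to the integral representation. The initial state lies in $V_0$ and disappears. By (C.2) and the second bound, the remaining term has norm at most $H\cdot CH^{j+1}$. This completes the induction, and $j=r-1$ gives (6).

### C.4 Accuracy relative to the trace

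Assume the additional hypotheses of the theorem. The points $\bar z_k$, $p\le k<q$, are the stages of an Euler run from $0$, so (C.5) applies to them as well.

Put $w_k=Q_S+\mathbf 1_S(k)h_k$. Then $h_kw_k=Q_S\mu_k$, and $\sum_{k=p}^{q-1}h_kw_k\le Q_SH$. Lemma A.2 gives

$$\|Z_k(\theta)-\bar z_k\|\le Cw_k. \tag{C.6}$$

We show for $0\le j\le r-1$ that

$$\|P_j^\perp(X_k(\theta)-\bar x_k)\|\le CH^jw_k,\qquad\|R_j(Z_k(\theta))-R_j(\bar z_k)\|\le CH^jw_k. \tag{C.7}$$

The first bound holds for $j=0$ by (C.6). At each $j$, it implies the second by (C.4), (C.5) and (C.6).

For the induction step, sum (A.5), use $\delta_p=\delta\in V_0$, and apply (C.2):

$$\|P_{j+1}^\perp\delta_k\|\le\sum_{i=p}^{k-1}h_i\int\|R_j(Z_i)-R_j(\bar z_i)\|\,d\beta_i\le CH^{j+1}Q_S.$$

Next, $X_k(\theta)-\bar x_k=\delta_k+h_k\int f(Z_k)\,d\alpha_\theta$. The integral term is zero for $k\notin S$. For $k\in S$, its image under $P_{j+1}^\perp$ has norm at most $Ch_kH^{j+1}$, by (C.2) and (C.5). Adding the two estimates gives the first bound in (C.7) at level $j+1$.

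Finally, $(f-\widehat f_k)(z)=R_{r-1}(z)-R_{r-1}(\bar z_k)$. Thus (C.7) at $j=r-1$ proves (7). ∎

## D End-to-end analysis

### D.1 Evaluation count

If $m=0$, the error is at most $\Gamma Q_S$ by Lemma A.2. Since $b+1\le8N_r+8$ and $Q_S\le1$, both bounds of Theorem 3 hold. From now on let $m\ge1$, so that

$$H=1/m\le16(N_r+1)/(b+1). \tag{D.1}$$

A light block that does not end at time $1$ has weight greater than $H$ once the next interval is added. Summing these weights counts every interval at most twice. There are therefore fewer than $4m$ such blocks, and at most $4m$ light blocks in all.

A heavy interval contributes at most $\lceil\mu_k/H\rceil\le2\mu_k/H$ blocks, for a total of at most $4m$. Each block uses at most $N_r+1$ NFEs. The total cost is at most $8m(N_r+1)\le b$.

### D.2 Deterministic error

Put $\epsilon=\min\{Q_S,H\}$. Fix a block of length $\ell$, and let $\Psi$ be the map that takes its steps with $f$. The target passes through the block by $\Psi$, and $\Psi$ is $e^{M\ell}$-Lipschitz by Lemma A.1. The projection in step 2(b) cannot increase the distance to the target, because the ball contains $x_p^\dagger$.

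Heavy Euler and Heun blocks apply $\Psi$ exactly. For any other block, let $x$ be the state after any projection. Let $Z_k$ be the stages of the run from $x$ with $f$, and put $\eta_k=\sup_\theta\|(f-u_k)(Z_k(\theta))\|$. We claim

$$h_k\le\pi_kH,\qquad h_k\eta_k\le C\pi_k\epsilon H^r. \tag{D.2}$$

For a light block, $h_k\le\mu_k\le\pi_kH$. The second bound follows from (7) if $Q_S\le H$, and from (6) if $Q_S>H$.

For a piece, let the parent interval have length $h'$ and be cut into $n$ parts. By (2), $n\ge h'/H$ and $n\ge h'^2/(Q_SH)$. Hence $\ell\le H$ and $\ell^2\le h'^2/n\le Q_SH$. Applying (6) with window length $\ell$ gives $\ell\eta_k\le C\ell^{r+1}\le C\epsilon H^r$. This proves (D.2).

By Lemma A.1 and (D.2), the runs from $x$ with $f$ and with $u_k$ differ by at most

$$C\epsilon H^r \tag{D.3}$$

at all nodes and stages. The errors $E_i$ at successive block boundaries therefore satisfy $E_{i+1}\le e^{M\ell_i}E_i+C\epsilon H^r$. There are at most $8/H$ blocks, of total length one, so $E_i\le C\epsilon H^{r-1}$.

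At a node inside block $i$, the error is at most $e^ME_i+C\epsilon H^r$. With (D.1), this proves (8).

### D.3 Randomized error

Condition on the past, and let $\widehat x^+$ be the endpoint produced by step 2(c). The field $f-u_k$ is $C$-Lipschitz in the state, so (D.2) and (D.3) give

$$\|\xi\|\le\frac{h_k}{\pi_k}\big(\eta_k+C\epsilon H^r\big)\le C\epsilon H^r.$$

Set $\zeta=\widehat x^++\xi-\Psi(x)$. Since $\mathbb E\xi=\sum_kh_k\int(f-u_k)(\widehat Z_k)\,d\beta_k$, equation (A.1) gives

$$\mathbb E\zeta=\sum_kh_k\int\big[f(\widehat Z_k)-f(Z_k)\big]\,d\beta_k.$$

Consequently,

$$\|\zeta\|\le C\epsilon H^r,\qquad\|\mathbb E\zeta\|\le C\epsilon H^{r+1}. \tag{D.4}$$

On heavy Euler and Heun blocks, take $\zeta=0$.

We now use the standard mean-square recursion (Milstein & Tretyakov, 2004). Let $x^\dagger$ be the target at the start of the block and $v=\Psi(x)-\Psi(x^\dagger)$. Conditionally on the past,

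$$\mathbb E\|v+\zeta\|^2\le(1+H)\|v\|^2+H^{-1}\|\mathbb E\zeta\|^2+\mathbb E\|\zeta\|^2.$$

Taking expectations and using (D.4),

$$\mathbb EE_{i+1}^2\le(1+H)e^{2M\ell_i}\,\mathbb EE_i^2+C\epsilon^2H^{2r}.$$

Over at most $8/H$ blocks, the product of the amplification factors is at most $e^{8+2M}$. Thus $\mathbb EE_i^2\le C\epsilon^2H^{2r-1}$. Interior nodes are handled as in Appendix D.2. With (D.1), this proves (9) and completes the proof of Theorem 3. ∎

### D.4 Proof of Proposition 1

Run Algorithm 1 successively with budgets $2^i-1$, $i=0,1,2,\dots$, pausing whenever the allowance is used up. At cumulative budget $b$, report run $i$, where $i$ is the largest integer with $2^{i+1}-2\le b$.

That run is complete, because runs $0,\dots,i$ cost at most $2^{i+1}-2$ NFEs in total. Maximality of $i$ gives $2^i\ge(b+1)/4$. The bounds of Theorem 3 therefore hold with constants enlarged by at most $4^{r+1/2}$. The reported run depends only on $b$. ∎

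## E Proof of Theorem 4

It suffices to take $d=1$ and $\bar x_0=0$. Other cases follow by translating and using the first coordinate.

### E.1 Fields with a common trace

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $n=2(b+1)$. The functions

$$\psi_i(t)=\psi\big(4n(t-\tfrac34)-i+1\big),\qquad1\le i\le n,$$

are supported in disjoint cells of length $1/(4n)$ in $[3/4,1]$. For a small $\kappa\in(0,1/200]$, define

$$\varphi(t)=-\kappa(\tfrac12-t)_+^{r+1},\qquad x_E=\sum_kh_k\varphi(t_k),\qquad\chi(y)=\frac{\tanh(ny)}n,\qquad\lambda=\kappa n^{1-r}.$$

For $\sigma\in\{-1,0,1\}^n$, set

$$f_\sigma(x,t)=\varphi(t)+\lambda\chi(x-x_E)\sum_i\sigma_i\psi_i(t). \tag{E.1}$$

A derivative of order $j\le r$ of the second term is $O(\kappa n^{j-r})$. We can therefore fix $\kappa=\kappa(r,M)$ so that every $f_\sigma$ lies in $\mathcal F_r$.

All these fields have the same trace, with $\bar v_k=\varphi(t_k)$. This is immediate for $t_k\le3/4$. For $t_k>3/4$, induction gives $\bar x_k=x_E$, because $\varphi$ vanishes after time $1/2$. The perturbation then vanishes since $\chi(0)=0$.

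The function $\varphi$ is nondecreasing and concave. On a uniform grid the scores $\|\widetilde d_k\|$ are therefore nonincreasing, so $\{0,\dots,K-1\}$ is a top-$K$ set.

### E.2 Dependence of the target on the signs

Let $t_*=1/2$ in case (a). In case (b), let $t_*$ be a grid node in $[1/2,3/4]$. Let $y_0$ be the target at time $t_*$ minus $x_E$. It does not depend on $\sigma$.

In case (a), let $\ell_k$ be the length of $[t_k,t_{k+1}]\cap[0,1/4]$. Monotonicity, concavity and Cauchy–Schwarz give

$$y_0=\sum_k\int_{t_k}^{t_{k+1}}[\varphi(t)-\varphi(t_k)]\,dt\ge\frac{\varphi'(1/4)}2\sum_k\ell_k^2\ge\frac{\varphi'(1/4)}{32a}.$$

In case (b), the Heun increments telescope, and concavity gives

$$y_0=\tfrac h2[\varphi(Kh)-\varphi(0)]\ge\tfrac12|\varphi(0)|Kh^2.$$

For $y\ge0$ we have $\chi(y)\ge\tanh(1)\min\{y,1/n\}$. In case (b), also $Kh^2\le h\le1/(32n)$. Writing $\chi_0=\chi(y_0)$, we obtain

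$$\chi_0\ge\frac c{a+b}\quad\text{in (a)},\qquad\chi_0\ge cKh^2\quad\text{in (b)}. \tag{E.2}$$

Let $\omega_i=\sum_kh_k\int\psi_i(t_k+\theta h_k)\,\beta_k(d\theta)$ be the integral of $\psi_i$ as computed by the plan. The function $\psi_i$ equals $1$ on an interval of length $1/(8n)$. In case (b), the grid intervals inside it have total length at least $1/(8n)-2h$. In both cases,

$$\omega_i\ge\frac1{16n}. \tag{E.3}$$

Let $Y$ be the supremum of $|x-x_E-y_0|$ over the target's nodes and stage states from time $t_*$ onward. There $\varphi=0$, and $\chi$ is $1$-Lipschitz. Equation (A.1) gives $Y\le\lambda(\chi_0+Y)$, so $Y\le2\lambda\chi_0$. Replacing $\chi$ by $\chi_0$ in each velocity changes the endpoint by at most $\lambda Y$. Hence

$$\Big|x_a^\dagger(\sigma)-x_E-y_0-\lambda\chi_0\sum_i\sigma_i\omega_i\Big|\le2\lambda^2\chi_0. \tag{E.4}$$

### E.3 Deterministic algorithms

Run the algorithm on $f_0$. At least $n-b\ge n/2$ of the supports of the $\psi_i$ contain no query time. Let $\sigma_i=1$ for these indices and $\sigma_i=0$ for the others.

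The algorithm receives identical data on $f_\sigma$ and $f_{-\sigma}$. By (E.3) and (E.4), their targets differ by at least $2\lambda\chi_0(1/32-2\lambda)$. On one of the two fields, the error is therefore at least

$$\lambda\chi_0/64\ge c\chi_0(b+1)^{1-r}.$$

### E.4 Randomized algorithms

Draw the $\sigma_i$ independently and uniformly from $\{-1,1\}$. Each query depends on at most one sign, which we reveal to the algorithm. Condition on its random seed and the revealed signs. Its output is then fixed, while at least $n/2$ signs remain independent and uniform.

By (E.3), the conditional variance of $\sum_i\sigma_i\omega_i$ is at least $1/(512n)$. By (E.4) and the triangle inequality in $L^2$, the root-mean-square error over the seed and the signs is at least

$$\lambda\chi_0\big[(512n)^{-1/2}-2\lambda\big]\ge\frac{\lambda\chi_0}{32\sqrt n}\ge c\chi_0(b+1)^{1/2-r}.$$

Here we used $\lambda\le1/(200n)$, which holds because $r\ge2$. Some fixed $\sigma$ has at least this error. Substituting (E.2) here and in Appendix E.3 proves Theorem 4. ∎

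## F Proof of Proposition 2

Let $\gamma(t)=t(t-h)/2$. Since $\gamma(t_{k+1})-\gamma(t_k)=ht_k$, the trace is $\bar x_k=\gamma(t_k)$ and $\bar v_k=t_k$. The velocities are affine in time, so every $B_k^\star$ is zero and every score equals $h^2/2$. The FixUp-FM displacement $\delta_k=x_k-\bar x_k$ satisfies

$$\delta_{k+1}=\delta_k+\mathbf 1_S(k)\tfrac h2(h+\sin\delta_k),\qquad\delta_0=0. \tag{F.1}$$

Below we use that sine is increasing on $[0,1]$ with $\sin y\ge y/2$ there. We also use $\sum_{k<a}ht_k=(1-h)/2\ge1/4$.

**Exact solution.** The function $y=x^\star-\gamma$ solves $\dot y=h/2+\sin y$ with $y(0)=0$. It is increasing, and $ht/2\le y(t)\le h(e-1)/2<1$. Hence

$$y(t_{k+1})\ge y(t_k)+h^2/2+h\sin y(t_k).$$

Comparison with (F.1) shows inductively that $0\le\delta_k\le y(t_k)$. In step $k$, the gap grows by at least $\frac h2\sin y(t_k)\ge h^2t_k/8$. Summing gives $y(1)-\delta_a\ge h/32$.

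**Selective rerun.** Its displacement $y_k=x_k^{\mathrm{ideal}(S)}-\bar x_k$ satisfies

$$y_{k+1}=\begin{cases}y_k+\frac h2\big[h+\sin y_k+\sin(y_k+h\sin y_k)\big],&k<K,\\ y_k+h\sin y_k,&k\ge K.\end{cases}$$

Since $|y_{k+1}|\le e^h|y_k|+h^2/2$, we have $|y_k|\le eh/2$. By induction, all sine arguments lie in $[0,1]$, and

$$y_k\ge\min\{k,K\}h^2/2\ge t_kKh^2/2.$$

Comparison with (F.1) gives $0\le\delta_k\le y_k$. In step $k$, the gap grows by at least $\frac h2\sin y_k\ge ht_kKh^2/8$. Summing gives $y_a-\delta_a\ge Kh^2/32$. ∎
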